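# Learning Latent Variable Models by Pairwise Cluster Comparison: A Short Proof of the Identification Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The LPCC algorithm of Asbeh and Lerner reconstructs a discrete latent variable model by recording which observed variables differ between cluster centroids. Its guarantee rests on four identification theorems. We derive all four, with converses to the second and fourth, from three short lemmas. Without the edges into colliders, the model is a forest. Between two major clusters, each tree changes entirely or not at all, and one minor value cuts at most one edge. The argument allows any finite cardinalities and treats serial and diverging connections together. It makes explicit one hypothesis that the original proof uses tacitly and without which the first theorem fails. We then recover the pattern of the graph, and the graph itself when it is known to have no serial connection. This last step requires recognizing the exogenous latents, which is possible for almost all parameters but, contrary to the original claim, not for all.

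**Keywords:** causal discovery, latent variable model, pairwise cluster comparison, pure measurement model, tree splits

## 1. Introduction

A latent variable model (LVM) explains measured variables through unmeasured causes. To learn one, we must find the latents, assign the measurements to them, and determine how the latents are connected. Zhang (2004) studied this problem for discrete trees, and Silva et al. (2006) for linear models. Asbeh and Lerner (2012) proposed *pairwise cluster comparison* (PCC) for discrete models that may contain latent colliders. The theory of their learning algorithm, LPCC, appears in Asbeh and Lerner (2016a), called Part I below. The implementation appears in Asbeh and Lerner (2016b).

Later results on discrete LVMs start from other inputs. Kivva et al. (2021) use a mixture oracle. Chen et al. (2024) use tensor ranks and three pure children per latent. Lee and Gu (2025) and Zhang et al. (2026) rely on the uniqueness of tensor decompositions. The last of these also examines which measurements distinguish two latent profiles, an idea close to PCC. None of these results concerns the major and minor clusters on which LPCC operates, and we know of no proof of the theorems of Part I other than the original.

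The original development uses ten propositions and four lemmas. It follows influence down directed paths and separates cases by the type of connection, the position of a minor value, and the behavior of the exogenous ancestor. Our proof uses the fact that an injective map transmits both change and absence of change in either direction along an edge. Directions can therefore be ignored, and the comparisons in the second stage of LPCC are exactly the sides of the edges of a tree. Reading a tree from such splits is a classical idea in phylogenetics (Buneman, 1971; Gusfield, 1991), although we need no theorem from that field.

Theorems 1–4 below are those of Part I, with the same numbers. Part I summarizes them by claiming that LPCC outputs the true graph when there is no serial connection and a pattern otherwise. Taken literally, this claim is false, so we do not prove it in that form. Theorem 5 is the corrected version, and each of its qualifications is backed by a counterexample.

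The paper is arranged as follows:

- **Section 2** states the assumptions and definitions;
- **Section 3** proves the three lemmas;
- **Section 4** deduces the identification theorems;
- **Section 5** discusses their scope;
- **Appendix A** gives the counterexamples; and
- **Appendix B** matches our assumptions with those of Part I.

## 2. Preliminaries to LVM learning

**Assumption 1** *The model is a Bayesian network on a finite directed acyclic graph $G$. Each variable is latent or observed and has finitely many values, at least two. An observed variable has no children and exactly one parent, which is latent. Every latent has at least two observed children.*

A latent is *exogenous* if it has no parent, and a *collider* if it has two or more. We write $A(V)$ for the set of exogenous ancestors of a variable $V$, with $A(R)=\{R\}$ when $R$ is exogenous.

**Assumption 2** *No collider has a latent child, and $A(C)\neq A(C')$ for distinct colliders $C$ and $C'$.*

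**Assumption 3** *For each assignment $\mathrm{pa}$ to its parents, a non-exogenous variable $V$ has a unique most probable value $f_V(\mathrm{pa})$. If $V$ has only one parent, $f_V$ is injective.*

**Definition 1** *A configuration $x$ assigns a value $x_V$ to every variable. A non-exogenous $V$ is major in $x$ if $x_V=f_V(x_{\mathrm{Pa}(V)})$, and minor otherwise. A configuration is major if it has no minor variable, and first-order minor if it has exactly one. A variable changes between $x$ and $y$ if $x_V\ne y_V$.*

This is the description of major configurations given after equation (4) of Part I and used in its proofs. By evaluating the maps $f_V$ in topological order, we extend every assignment to the exogenous latents to exactly one major configuration. Moreover,

$$\text{two major configurations that agree on } A(V) \text{ agree on } V. \tag{1}$$

**Assumption 4** *For every collider $C$ and every parent $P$ of $C$, there are two major configurations between which $C$ changes and $P$ is the only parent of $C$ that changes.*

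These are the assumptions of Part I, with one clarification. Its Assumption 7 asks for two assignments to the parents of $C$ that differ only at $P$ and give different values of $f_C$. It does not say that they occur in major configurations, but the proof of its Proposition 7 takes this for granted. We have written the requirement into Assumption 4 because Theorem 1 is false without it (Example 1). The two wordings agree if the parents of each collider have distinct exogenous ancestors and each has as many values as its ancestor, since every assignment to the parents then occurs.

As in Part I (Section 3.3 and footnote 15), clustering is taken to be exact. The input consists of the *centroids*, that is, the observed parts, of all major configurations and of all first-order minor configurations.

**Definition 2** *The PCC of two configurations is the set of observed variables that change between them. It is major–major if both are major, and major–minor if one is major and the other is first-order minor. Equal sets count as one PCC.*

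**Definition 3** *Call two observed variables equivalent if they belong to the same major–major PCCs. The equivalence classes are the maximal sets of observed variables (MSOs).*

The second stage of LPCC works inside one MSO at a time.

**Definition 4** *Let $B$ be a set of observed variables. A two-set PCC (2S-PCC) on $B$ is the intersection of $B$ with a major–minor PCC, provided that this intersection and its complement in $B$ each have at least two elements. The 2S-MSOs of $B$ are the classes of its variables that belong to the same 2S-PCCs on $B$.*

## 3. Preliminaries to the identification theorems

Delete from $G$ all edges into colliders. Every variable now has at most one parent, so the result is a forest $F$. Its roots are the exogenous latents and the colliders. For a root $H$, let $T_H$ be its tree, and call the set $B_H$ of observed variables in $T_H$ its *block*. Trees and blocks with exogenous roots are called *exogenous*.

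An exogenous tree consists of its root, the latent non-collider descendants of that root, and the observed children of all these latents. By Assumption 2, the tree of a collider $C$ consists of $C$ and its observed children. The parents of $C$ lie in exogenous trees, whose roots form $A(C)$.

### 3.1 How changes spread

**Lemma 1** *Let $x$ and $y$ be configurations. Remove from $F$ every edge into a variable that is minor in $x$ or in $y$. In each remaining component, either all variables change or none does.*

**Proof** On a remaining edge $U\to V$, we have $x_V=f_V(x_U)$ and $y_V=f_V(y_U)$. Since $f_V$ is injective, $V$ changes if and only if $U$ does. ■

In particular, between major configurations, every variable changes exactly when the root of its tree does.

### 3.2 Comparing two major clusters

For an exogenous $R$, an *$R$-pair* is a pair of major configurations between which $R$ is the only exogenous latent that changes. The next lemma plays the role of Proposition 7 of Part I.

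**Lemma 2** *The parents of a collider lie in different trees. For every root $H$ and every $R\in A(H)$, some $R$-pair changes $H$.*

**Proof** If $H$ is exogenous, then $H=R$ and any $R$-pair will do. Otherwise, let $P$ be a parent of $H$ in $T_R$, and take the configurations $x,y$ of Assumption 4. Each parent changes exactly when its root does. Hence no other parent lies in $T_R$, and $R$ is the only member of $A(H)$ that changes. Replace $y$ by the major configuration that agrees with $y$ on $A(H)$ and with $x$ on the other exogenous latents. This gives an $R$-pair, and by (1) it still changes $H$. ■

### 3.3 Comparing a major cluster with a minor cluster

A *link* is an edge of $F$ between two latents. Removing an edge splits its tree into two *sides*.

**Lemma 3** *Let $R$ be exogenous. The 2S-PCCs on $B_R$ are exactly the observed parts of the sides of the links of $T_R$. The minor variable that produces such a 2S-PCC is always a latent of $T_R$.*

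**Proof** In a major–minor comparison, Lemma 1 removes at most one edge, the one into the minor variable. The part of $T_R$ that changes is therefore empty, all of $T_R$, or one side of that edge. Definition 4 rules out the first two cases. It also rules out an edge into an observed variable, since that variable is alone on its side. So the edge is a link.

Conversely, let $D$ be a side of a link $U\to V$ of $T_R$, and let $(x,y)$ be an $R$-pair. Define their *splice* $z$ along $D$ by copying $y$ on $D$, copying $x$ on the rest of the exogenous trees, and giving the colliders and their children major values. Only the edge $U\to V$ has its ends copied from different configurations, so only $V$ can be minor. It is minor, because $z_V$ and $f_V(z_U)$ are $x_V$ and $y_V$ in some order, and these differ by Lemma 1. Within $T_R$, the configurations $x$ and $z$ differ exactly on $D$. Each side contains a latent together with its two or more observed children, so the observed part of $D$ is a 2S-PCC. ■

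## 4. The identification theorems

As an illustration, take the binary chain $L_1\to L_2\to L_3$ with every $f_V$ the identity. The major configurations give the latents the values 000 and 111. One minor latent gives 100, 011, 110, or 001. Compared with 000, these change $\{L_1\}$, $\{L_2,L_3\}$, $\{L_1,L_2\}$, and $\{L_3\}$, which are the four sides of the two links.

### 4.1 Identification of exogenous latents and colliders

**Theorem 1** *The MSOs are exactly the blocks. Thus each MSO consists either of the observed children of an exogenous latent and of its latent non-collider descendants, or of the observed children of one collider.*

**Proof** By Lemma 1, the variables of a block always change together. Distinct roots $H,H'$ have $A(H)\ne A(H')$: these sets are singletons for exogenous latents, have at least two elements for colliders (Lemma 2), and differ between colliders (Assumption 2). Say $R\in A(H)\setminus A(H')$. Lemma 2 gives an $R$-pair that changes $H$, and by (1) it does not change $H'$. Its PCC contains $B_H$ and misses $B_{H'}$. ■

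### 4.2 Distinguishing colliders

**Theorem 2** *Let $H$ be a root, and let $\mathbf{LA}$ be a set of exogenous latents not containing $H$. Then $H$ is a collider with $A(H)=\mathbf{LA}$ if and only if:*

*(a) for each $R\in\mathbf{LA}$, some major–major PCC contains $B_H$ and $B_R$ but not the block of any other member of $\mathbf{LA}$; and*

*(b) every major–major PCC that contains $B_H$ contains the block of some member of $\mathbf{LA}$.*

**Proof** A block changes exactly when its root does. If $A(H)=\mathbf{LA}$, then Lemma 2 gives (a), and (1) gives (b). Conversely, applying (b) to the pairs of Lemma 2 gives $A(H)\subseteq\mathbf{LA}$. As $H\notin\mathbf{LA}$, the root $H$ is a collider. In the comparison that (a) supplies for $R$, some member of $A(H)$ changes by (1), and it can only be $R$. Hence $\mathbf{LA}\subseteq A(H)$. ■

### 4.3 Identification of non-colliders and their links

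Fix an exogenous latent $R$.

**Theorem 3** *The 2S-MSOs of $B_R$ are exactly the sets of observed children of the individual latents of $T_R$.*

**Proof** Observed children of one latent lie on the same side of every link. Observed children of two different latents are separated by any link on the path between these latents. Apply Lemma 3. ■

For latents $W,N$ of $T_R$, let $\mathcal S_W(N)$ be the set of 2S-PCCs on $B_R$ in which the observed children of $N$ change and those of $W$ do not.

**Theorem 4** *For latents of $T_R$:*

*(a) $N_1$ is a child of $N_2$ if and only if $\mathcal S_R(N_1)$ consists of $\mathcal S_R(N_2)$ and exactly one further 2S-PCC;*

*(b) in that case, if $W$ is $N_1$ or a descendant of $N_1$, then $\mathcal S_W(N_2)$ consists of $\mathcal S_W(N_1)$ and exactly one further 2S-PCC; and*

*(c) $W$ and $N$ are adjacent if and only if $|\mathcal S_W(N)|=1$.*

**Proof** Each link has exactly one side that omits $W$. That side contains $N$ precisely when the link lies on the path from $W$ to $N$. For fixed $W$, Lemma 3 therefore identifies each $\mathcal S_W(N)$ with the set of links on this path, which proves (c). Next, $N_1$ is a child of $N_2$ exactly when the path from $R$ to $N_1$ extends the path from $R$ to $N_2$ by one link. This is (a). For $W$ as in (b), the path from $W$ to $N_2$ extends the path from $W$ to $N_1$ by the same link. ■

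The two conditions in Theorem 4 of Part I are the forward direction of (a), and (b) with $W$ the leaf at the end of the path under consideration. All four theorems of Part I are now proved.

### 4.4 Recovering the graph

The four theorems give the exogenous ancestors of a collider but not its parents. One more use of the splice finds them.

The *pattern* of $G$ keeps the measurement edges and the adjacencies between latents. It directs an edge between latents only if that edge belongs to some $U\to V\leftarrow U'$ with $U,U'$ non-adjacent (cf. Verma and Pearl, 1990). A *serial connection* is a directed path through three latents, or an edge between two latents that have no other latent neighbor. The latter is the shortest instance of the serial case in Proposition 10 of Part I.

**Theorem 5** *Given which MSOs are exogenous, the PCCs determine the latents, their observed children, and the pattern of $G$. If $G$ has no serial connection, it is obtained from its pattern by directing each undirected edge toward the end that has no other latent neighbor.*

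**Proof** Theorems 1 and 3 give the latents and their observed children, Theorem 4(c) gives the links, and Theorem 2 gives $A(C)$ for every collider $C$. For each $R\in A(C)$, it remains to find the unique parent $P$ of $C$ in $T_R$.

Consider the major–minor PCCs that yield a 2S-PCC on $B_R$, contain $B_C$, and meet no exogenous block other than $B_R$. We claim that $P$ is the only latent of $T_R$ whose observed children change in all of them.

In each such comparison, the minor variable is a latent of $T_R$ (Lemma 3). By Lemma 1, $C$ changes and the other exogenous trees do not. As $C$ is major in both configurations, one of its parents changes. This parent must be $P$, and its observed children change with it.

Now let $U\ne P$ be a latent of $T_R$. Choose a side $D$ of a link with $P\in D$ and $U\notin D$. Let $(x,y)$ be an $R$-pair that changes $C$, and let $z$ be its splice along $D$. The parents of $C$ have the same values in $z$ as in $y$, so $z_C=y_C\ne x_C$. The PCC of $x$ and $z$ is thus among those considered, and it misses the observed children of $U$. This proves the claim.

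The parents of a collider lie in different exogenous trees, so they are non-adjacent. The pattern therefore directs the edges into colliders and leaves the links undirected. Finally, suppose there is no serial connection, and let $U\to V$ be a link. Then $V$ has no latent child and no other parent, so $U$ must have another latent neighbor. The stated rule directs the link correctly. ■

Theorem 2, here as in Part I, draws its candidates from latents known to be exogenous. The assumptions alone do not determine which latents these are (Example 2). Either of the following conditions does. Recall that a distribution is *faithful* to $G$ if its conditional independences are exactly those given by d-separation.

**Proposition 1**

*(a) If every exogenous block is by itself a major–major PCC, then this property singles out the exogenous blocks.*

*(b) If the distribution is faithful to $G$, then a block belongs to a collider if and only if it is dependent on each of two other blocks that are independent of one another.*

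**Proof** By (1), the block of a collider never changes alone, which proves (a). Under faithfulness, two blocks $B_H,B_{H'}$ are dependent exactly when they have a common ancestor, that is, when $A(H)\cap A(H')\neq\emptyset$. For a collider, take the blocks of two of its exogenous ancestors. For an exogenous $R$, any two blocks dependent on $B_R$ share the ancestor $R$, and so are dependent on one another. ■

Part (b) is the familiar collider test of constraint-based learning (Spirtes et al., 2000), and it uses the observed distribution in addition to the centroids. For a fixed graph and finite state spaces, the unfaithful parameters have Lebesgue measure zero (Meek, 1995). Hence the pattern is recovered for almost all parameters that satisfy Assumptions 1–4.

## 5. Discussion and future research

Three points summarize the argument:

1. Major–major PCCs reveal the trees of $F$, and 2S-PCCs reveal the links within each tree.
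2. The proofs of Theorems 1–5 use no outside result and no calculation with probabilities.
3. Theorems 1 and 2 use Assumption 4 only through two consequences: a collider has several exogenous ancestors, and each of them can change it while the others stay fixed. Part I asserts both, before its Lemma 1 and in its Proposition 7. Our proofs of Theorems 1–4 cover every model of Part I for which these assertions hold.

Two questions remain:

1. Like the original proofs, ours assume exact centroids. When does a clustering procedure find and classify them correctly from a finite sample?
2. Can higher-order minor clusters identify a collider with several parents in one tree? Example 1 shows that first-order clusters do not always suffice.

## Appendix A. Counterexamples to the literal statements

In all three examples, the variables are binary, the exogenous latents are uniform, and each latent has three observed children. Every non-exogenous variable takes its major value with probability 0.8, and $f_V$ is the identity whenever $V$ has one parent. Each model satisfies Assumptions 1–8 of Part I as printed. We write $\oplus$ for addition modulo 2.

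**Example 1 (the clarification in Assumption 4 cannot be omitted).** Take the edges $R\to U$ and $R\to V$, a second exogenous latent $S$, and a collider $C$ with parents $R,U,V,S$. Put

$$f_C(r,u,v,s)=s\oplus\big((r\oplus u)(r\oplus v)\big).$$

At $(0,1,1,0)$, changing any single argument changes $f_C$, so the printed Assumption 7 holds. However, $f_C=s$ unless both $U$ and $V$ are minor. The observed children of $S$ and $C$ therefore form one MSO, contrary to Theorem 1. Indeed, the major and first-order minor configurations coincide with those of the model in which $S$ is the only parent of $C$. No rule based on these centroids can separate the two models.

**Example 2 (the exogenous latents are not always identifiable).** Take $R\to C\leftarrow S$ with $f_C(r,s)=r\oplus s$. A latent triple has probability 0.2 if its parity is even and 0.05 if it is odd, and the collider is minor exactly when the parity is odd. This description is symmetric in the three latents. The three choices of collider thus give the same observed distribution and the same centroids. Their patterns differ, and none has a serial connection. No algorithm can return the true graph, or even its pattern, for all three. Parity is a standard example of unfaithfulness.

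**Example 3 (the absence of serial connections is not always detectable).** Take $L_1\to L_2\to L_3$ and $L_1\leftarrow L_2\to L_3$, the standard Markov equivalent pair that appears as G3 and G4 in Part I. Both graphs have the same eleven adjacencies. If the ends of exactly $d$ edges disagree, a configuration has $d$ minor variables and probability $\tfrac12(0.2)^d(0.8)^{11-d}$ in either model. The inputs are identical, so no algorithm can return an undirected path for the first model and the directed graph for the second. The final orientation in Theorem 5 must therefore be conditional on there being no serial connection.

## Appendix B. The assumptions and their roles

| Here | In Part I | Role |
|---|---|---|
| Assumption 1 | Assumptions 1–4 | Observed variables are leaves of $F$, and each side of a link contains at least two of them. |
| Assumption 2 | Assumptions 5 and 8 | Parents of colliders lie in exogenous trees, and Theorem 1 can separate two colliders. |
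| Assumption 3 | Assumption 6 and the first part of Assumption 7 | Major values are well defined, and Lemma 1 holds. |
| Assumption 4 | The second part of Assumption 7, as used in the proof of Proposition 7 | Lemma 2 holds. Theorems 3 and 4 do not need it. |
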